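# Solving Diagonally Dominant Systems on Minor-Free Graphs with Work Sublinear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the approximate solution of $Ax=b$, where $A$ is an $n\times n$ symmetric, nonsingular, Diagonally Dominant (DD) matrix with positive diagonal whose sparsity graph excludes a fixed minor. The degrees of the graph, and the signs and magnitudes of the off-diagonal entries, are unrestricted. Work is counted in exact arithmetic at unit cost. Let $k=\lceil\log_2(2/\epsilon)\rceil$, where $\epsilon$ is the relative error in the energy norm. The bounds for preconditioned iterative solvers grow at least as fast as $nk$, even for planar graphs. We show that the dependence on $k$ can be made sublinear while the dependence on $n$ stays linear. Let $\omega\in(2,3]$ be an exponent at which matrices can be multiplied. For every fixed $\delta>0$ we give deterministic algorithms with the following bounds:

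1. one system is solved in work $O(nk^{(\omega-2)/(\omega-1)+\delta})$, including all preprocessing;
2. after preprocessing work $O(nk^{\omega-2+\delta})$, each right-hand side takes work $O(nk^{\delta})$.

The first bound is $O(nk^{1/2+\delta})$ with classical matrix multiplication, and $O(nk^{1/5+\delta})$ with the recent exponent $9/4$. The main tool is a bound on the intersections of two systems of disjoint random walks. It yields low-rank approximations to blocks of Schur complements, with ranks that do not depend on the magnitudes of the entries.

**Keywords**—Linear systems, Excluded minors, Schur complements, Hierarchical matrices, Loop-erased walks, Preconditioners.

## 1. INTRODUCTION

This paper asks how the work of solving $Ax=b$ grows with the number of digits required. Additions, subtractions, multiplications, divisions and comparisons of reals have unit cost, as do ordinary operations on indices. We never round a real number or extract its digits. Logarithms are binary.

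### 1.1. Diagonally Dominant Matrices

Throughout, $A=(a_{uv})$ is symmetric and nonsingular, and $a_{uu}\ge\sum_{v\ne u}|a_{uv}|$ for all $u$. Such a matrix is symmetric positive definite (SPD). Its *sparsity graph* $G$ has vertex set $V=\{1,\dots,n\}$ and an edge for each nonzero off-diagonal pair. We have
$$x^\top Ax=\sum_{uv\in E(G)}|a_{uv}|\,(x_u+\operatorname{sgn}(a_{uv})x_v)^2+\sum_u\Big(a_{uu}-\sum_{v\neq u}|a_{uv}|\Big)x_u^2 .$$
The summands are the *terms* of $A$. Conversely, any sum of terms $w(x_u\pm x_v)^2$ and $wx_u^2$ with $w\ge0$ is DD.

For $U\subseteq V$, let $N(U)$ be the set of neighbors of $U$ outside $U$. An edge *leaves* $U$ if it has exactly one end in $U$.

### 1.2. Norms and Accuracy

Let $\|x\|_A=\sqrt{x^\top Ax}$. For $0<\epsilon<1$, a vector $\tilde x$ is *$\epsilon$-accurate* if $\|\tilde x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$. We put $k=\lceil\log(2/\epsilon)\rceil$ and write $\kappa(A)$ for the condition number.

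The semidefinite order is denoted by $\preceq$, and $X\approx_\kappa Y$ means $Y/\kappa\preceq X\preceq\kappa Y$. A symmetric matrix $\tilde S$ is a *$j$-bit approximation* of $S$ if $-2^{-j}S\preceq\tilde S-S\preceq2^{-j}S$.

### 1.3. Excluded Minors

We fix $h\ge3$ and assume that $G$ has no $K_h$ minor. Constants may depend on $h$. We use the following known facts.

**PROPOSITION 1.1.** *Let $H$ be a $K_h$-minor-free graph with $m$ vertices.*

*(a)* [10] *There is a constant $d$ such that every nonempty subgraph of $H$ has a vertex of degree at most $d$. Thus $H$ has at most $dm$ edges, and an acyclic orientation with outdegrees at most $d$ can be found in linear work.*

*(b)* (Frederickson's division [11], with the separators of [12].) *For $2\le s\le m$, in work $m^{O(1)}$ one can write $H$ as a union of $O(m/s)$ subgraphs, called regions, of at most $s$ vertices each. Every region has $O(\sqrt s)$ boundary vertices, that is, vertices that also lie in another region.*

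*(c)* [13] *For every vertex set $X$, the vertices outside $X$ have $O(|X|+1)$ distinct neighborhoods in $X$.*

**PROPOSITION 1.2** [14, Theorem 1.1]. *There is a constant $c_h$ such that every graph with $q$ vertices and at least $c_hq$ edges has a subgraph with $O(\log q)$ vertices that contains a $K_h$ minor.*

A minimal such subgraph also has $O(\log q)$ edges.

### 1.4. Direct Methods

Fix $\omega\in(2,3]$ such that real $s\times s$ matrices can be multiplied in work $O(s^\omega)$. SPD matrices can then be inverted within the same bound. One may take $\omega=2.372$ by [7], and any $\omega>9/4$ by the recent preprints [8,9]. Given the separators, nested dissection [6] solves our systems exactly in work $O(n^{\omega/2})$.

For $T\subseteq V$ and $U=V\setminus T$, the *Schur complement* is $\mathrm{Sc}(A,T)=A_{TT}-A_{TU}A_{UU}^{-1}A_{UT}$. Its quadratic form is obtained by minimizing that of $A$ over the variables in $U$. Also,
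$$A^{-1}=\begin{pmatrix}A_{UU}^{-1}&0\\0&0\end{pmatrix}+Q\,\mathrm{Sc}(A,T)^{-1}Q^\top,\qquad Q=\begin{pmatrix}-A_{UU}^{-1}A_{UT}\\ \mathrm{Id}\end{pmatrix}.\tag{1.1}$$
In particular, $\mathrm{Sc}(A,T)^{-1}=(A^{-1})_{TT}$.

For any $U\subseteq V$, let $S_U$ be the Schur complement onto $N(U)$ of the sum of the terms that involve a vertex of $U$.

### 1.5. Our Results and Previous Solvers

**OUR METHODS.** Given a parameter $\rho$, we eliminate all but $O(n/\rho)$ variables exactly. Multiplying by the reduced matrix still costs about $n$. We show, however, that it has a $j$-bit approximation whose product with a vector costs only about $nj/\rho$. An iteration that doubles its precision uses $j$-bit products about $k/j$ times, so it costs about $nk/\rho$. We balance this against the cost of elimination, about $n\rho^{\omega-2}$.

**COMPARISON WITH PREVIOUS SOLVERS.** Building on Vaidya [2], Reif [1, Theorem 4.4 and Corollary 4.4] treated the same class of matrices in the same cost model. With $\pi=\log(\kappa(A)/\epsilon)$, his bound for relative residual $\epsilon$ is $n(\pi+\log n)$ times a growing factor. Spielman and Teng [3] obtained nearly linear work for all symmetric DD systems. The best published bound we know for general Laplacians is the expected work $O(m(\log\log n)^{O(1)}k)$ of Jambulapati and Sidford [5], where $m$ is the number of edges. For planar Laplacians, Koutis and Miller [4] achieve $O(nk)$.

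Our bound is linear in $n$ for every $\epsilon$, and it is smaller than $nk$ by a power of $k$. For a suitable $\delta$ it is also smaller than the nested dissection bound when $k\le n^{c}$, for any fixed $c<(\omega-1)/2$.

Low-rank compression of the dense matrices arising in elimination is a well established idea; see, for example, [16]. Bebendorf and Hackbusch [15] proved rank bounds for elliptic operators with rough coefficients. Those bounds use Euclidean geometry and depend on the contrast of the coefficients. Ours start from Fomin's formula [17] for minors in terms of loop-erased walks, which was motivated by the work of Curtis, Ingerman and Morrow [23] on planar networks.

The new ingredients are the intersection bound of Lemma 3.1, the compression of Lemma 3.2, and the decomposition of Section 5.3. Our graph partitions borrow from Reed and Wood [19] and from Levi and Ron [20]. The preconditioner in the Appendix combines a martingale argument of Li and Schild [21] with a recursion in the manner of [4].

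### 1.6. Organization

Section 2 describes two iterations. Section 3 proves the compression lemma. Section 4 states the work bounds and Section 5 proves them. Section 6 discusses limitations. The Appendix constructs the preconditioner that starts the iteration.

## 2. ITERATIVE METHODS

To *apply* a matrix means to multiply a vector by it. The matrix need not be formed explicitly.

**PROPOSITION 2.1** (Richardson iteration). *If $S$ is SPD and $Z\approx_\kappa S^{-1}$, then*
$$Z'=\sum_{0\le i<\lceil3\kappa^2\rceil}(\mathrm{Id}-ZS/\kappa)^iZ/\kappa$$
*is symmetric and satisfies $0.95\,S^{-1}\preceq Z'\preceq S^{-1}$. It can be applied with at most $\lceil3\kappa^2\rceil$ applications each of $Z$ and $S$.*

**PROOF.** The spectrum of $X=S^{1/2}ZS^{1/2}/\kappa$ lies in $[\kappa^{-2},1]$, and $S^{1/2}Z'S^{1/2}=\mathrm{Id}-(\mathrm{Id}-X)^{\lceil3\kappa^2\rceil}$. ∎

The next iteration is Newton's method for the inverse, with the usual doubling of precision.

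**PROPOSITION 2.2.** *Let $S$ be SPD of order at most $w$, and let $\rho\ge1$. Suppose that a symmetric $Z_0$ with $\frac34S^{-1}\preceq Z_0\preceq\frac54S^{-1}$ can be applied in work $w$. Suppose that for each $j\geq1$ a $j$-bit approximation $S^{(j)}$ of $S$ can be applied in work $w\min(j,\rho)$. Then an $\epsilon$-accurate solution of a system with matrix $S$ takes work $O(wk\log(2\rho))$.*

**PROOF.** Define $Z_{i+1}=2Z_i-Z_iS^{(j)}Z_i$ with $j=2^{i+1}+3$. Put $X_i=S^{1/2}Z_iS^{1/2}$ and $E=S^{-1/2}(S^{(j)}-S)S^{-1/2}$. Then
$$\mathrm{Id}-X_{i+1}=(\mathrm{Id}-X_i)^2+X_iEX_i,\qquad\|E\|\le2^{-j}.$$
By induction, $\|\mathrm{Id}-X_i\|\le\frac12\,2^{-2^i}$. The work $w_i$ of applying $Z_i$ satisfies $w_{i+1}\le2w_i+O(w\min(2^i,\rho))$, so $w_i=O(2^iw\log(2\rho))$. Take the least $i$ with $2^i\ge k$. ∎

## 3. BOUNDING NUMERICAL RANK BY DISJOINT WALKS

Randomness in this section occurs only in the analysis.

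### 3.1. Bundles

Consider a finite Markov chain with transition matrix $P$ on a disjoint union $I\cup U\cup J$. No step enters $I$. A walk stops when it reaches $J$, which it does with probability one. The *loop erasure* of a walk is the simple path obtained by deleting its loops in the order in which they are closed. It is a subsequence of the walk.

Let $R\subseteq I$ and $Y\subseteq J$. Run independent walks from the vertices of $R$ in some order. Let $\mathcal E(R,Y)$ be the event that all the walks end in $Y$ and that each avoids the loop erasures of the earlier ones. We need two known facts about this event.

First, attach a sign to each possible step. Let $M_{uv}$ be the sum, over all walks from $u\in I$ to $v\in J$, of the products of the signed transition probabilities. For $|Y'|=|R|$, Fomin's identity [17, Theorem 6.1] expresses $\det M[R,Y']$ as the sum of the signed weights of the families of walks in $\mathcal E(R,Y')$, each multiplied by the sign of its permutation. Hence $|\det M[R,Y']|\le\Pr\mathcal E(R,Y')$. These events are disjoint for distinct $Y'$, so the Cauchy–Binet formula gives
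$$\det\big(M[R,Y]\,M[R,Y]^\top\big)\le\big(\Pr\mathcal E(R,Y)\big)^2.\tag{3.1}$$

Second, for $X\subseteq U$ put $\Phi(X)=\det(\mathrm{Id}-P_{XX})$. For a simple path $\gamma$ from $I$ to $J$, let $P(\gamma)$ be the product of its transition probabilities. If $\gamma$ is disjoint from $W\subseteq U$, then the walk from its first vertex avoids $W$ and has loop erasure $\gamma$ with probability $P(\gamma)\Phi(U\setminus(W\cup\gamma))/\Phi(U\setminus W)$; see [18, Chapter 9]. So $\mathcal E(R,Y)$ occurs with given disjoint loop erasures $\gamma_1,\dots,\gamma_t$, ending in $Y$, with probability
$$P(\gamma_1)\cdots P(\gamma_t)\,\Phi\Big(U\setminus\bigcup_a\gamma_a\Big)\Big/\Phi(U).$$
This does not depend on the order in which the walks are run.

Call $(R,Y)$ a *$(t,j)$-bundle* if $|R|=t$ and $\Pr\mathcal E(R,Y)\ge2^{-jt}$. Its *path system* is the random family of $t$ disjoint loop erasures, conditioned on $\mathcal E(R,Y)$.

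**LEMMA 3.1.** *Let $j\ge1$ and $r\ge\max(2,t,|U|)$. Let $\Gamma,\Gamma'$ be independent path systems of two $(t,j)$-bundles of the same chain. The expected number of pairs $(\gamma,\gamma')\in\Gamma\times\Gamma'$ that share a vertex of $U$ is $O(tj\log r)$.*

**PROOF.** Declare each path to be a *wall* independently with probability $1/2$. Let $W$ and $W'$ be the sets of vertices of $U$ on the walls of $\Gamma$ and of $\Gamma'$.

Call $x\in U$ *risky for $\Gamma$* if the walk from $x$ has probability at most $1/2$ of visiting $W'$ strictly before any visit to $W$. Visits at time zero count. Define *risky for $\Gamma'$* symmetrically. The two events involved are disjoint, so every vertex of $U$ is risky for at least one system.

Take a path $\gamma\in\Gamma$ that is not a wall, and delete its ends and its vertices in $W'$. The remaining subpaths are its *pieces*. Let $\nu(\gamma)$ be the number of pieces containing a vertex risky for $\Gamma$, and let $\nu$ be the sum of $\nu(\gamma)$ over these paths. Define the pieces of $\Gamma'$, and $\nu'$, symmetrically.

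We first show that $\mathbb E\nu\le8tj$. Fix $W'$ and the starting vertices of the walls of $\Gamma$. Generate the unconditioned walks with the walls first, which determines $W$. Suppose a later walk avoids $W$ and its loop erasure has $\nu(\gamma)\ge m+1$. Then the walk passes from a risky vertex to $W'$ at least $m$ times in succession without visiting $W$. By the strong Markov property, this has probability at most $2^{-m}$. Therefore
$$\mathbb E\big[(3/2)^{\nu(\gamma)}\mathbf 1_{\text{the walk avoids }W}\mid W\big]\le1+\sum_{m\ge1}2^{1-m}(3/2)^m<8 .$$
The later walks are independent, and the event $\mathcal E=\mathcal E(R,Y)$ implies that they all avoid $W$. Hence $\mathbb E[(3/2)^\nu\mid\mathcal E]\le8^t2^{jt}$. Jensen's inequality gives $\mathbb E[\nu\mid\mathcal E]\le2t(j+3)\le8tj$. The same bound holds for $\nu'$.

Next fix $\Gamma$ and $\Gamma'$, let the walls be random, and put $\lambda=\lceil2\log r\rceil+1$. Starting at a vertex of $U$ on a path of $\Gamma$, follow that path and list the first $\lambda$ distinct paths of $\Gamma'$ that it meets in $U$, if there are that many. The probability that none of them is a wall is $2^{-\lambda}$. There are at most $r$ starting vertices in each system. Thus, except with probability $2r2^{-\lambda}\le1/r$, every piece meets fewer than $\lambda$ paths of the other system.

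If two paths that are not walls share a vertex $x\in U$, then $x\notin W\cup W'$. So $x$ lies on a piece of each, and one of these pieces is counted by $\nu$ or $\nu'$. The expected number of such pairs is therefore at most $16\lambda tj+t^2/r$. It is one quarter of the expectation in the statement. ∎

### 3.2. Compression of Schur Complements

Let $U\subseteq V$. A *connector tree* for $U$ is a rooted tree with leaf set $N(U)$ in which every node $X$ other than the root is assigned a set $\mathrm{hull}(X)\subseteq V\setminus U$. We require that:

- $\mathrm{hull}(X)$ is connected in $G$ and contains the leaves below $X$;
- two nodes have disjoint hulls unless one is an ancestor of the other.

The *comparison matrix* of $A$ has the same diagonal and off-diagonal entries $-|a_{uv}|$. Let $S_U^-$ be defined from it as $S_U$ is from $A$. A component of $G[U]$ with no neighbor outside $U$ affects neither matrix, and is discarded in forming them.

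**LEMMA 3.2.** *Let $N=|N(U)|$ and $r\ge\max(2,|U|+N)$. Suppose we are given $S_U$, $S_U^-$, and a connector tree for $U$ of depth at most $L$ with at most $\Delta$ children per node. For $1\le j\le r$, in work $O(\Delta^3N^\omega\log^{O(1)}r)$ we can construct a $j$-bit approximation of $S_U$ that can be applied in work $O(\Delta^3Nj\log^{O(1)}r)$. The constants depend only on $h$, $L$ and $\omega$.*

**PROOF.** Write $S=S_U$. The proof has four steps.

*Step 1: entrywise tolerances.* Expand $A_{UU}^{-1}$ in its Neumann series. This converges absolutely, because every vertex of $U$ has a path out of $U$. For distinct $u,v\in N(U)$ we obtain
$$-S_{uv}=\sum(-a_{ux_1})\,\frac{-a_{x_1x_2}}{a_{x_1x_1}}\cdots\frac{-a_{x_mv}}{a_{x_mx_m}},\tag{3.2}$$
where the sum is over all walks $u,x_1,\dots,x_m,v$ in $G$ with $m\geq1$ and all $x_i\in U$. Let $c_{uv}$ be the corresponding sum of absolute values, defined also for $u=v$. For $u\ne v$ we have $|S_{uv}|\le c_{uv}=-(S_U^-)_{uv}$.

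Diagonal dominance gives $\sum_vc_{uv}\le\sum_{x\in U}|a_{ux}|$. Hence $S_{uu}\ge\sum_{x\in U}|a_{ux}|-c_{uu}\ge\sum_{v\ne u}c_{uv}$. Put $\sigma_{uv}=-1$ if $S_{uv}>0$, and $\sigma_{uv}=1$ otherwise. Then
$$y^\top Sy\ge\sum_{u<v}\big(c_{uv}(y_u^2+y_v^2)+2S_{uv}y_uy_v\big)\ge\tfrac12\sum_{u<v}c_{uv}(y_u-\sigma_{uv}y_v)^2 .$$

As in Vaidya's method, take a maximum spanning tree of the complete graph on $N(U)$ with weights $c_{uv}$. Let $\mu_{uv}$ be the least weight on the tree path from $u$ to $v$, so that $c_{uv}\le\mu_{uv}$. Choose signs $s_u$ with $s_us_v=\sigma_{uv}$ on tree edges. The Cauchy–Schwarz inequality along the path gives
$$\mu_{uv}(s_uy_u-s_vy_v)^2\le2N\,y^\top Sy.\tag{3.3}$$

Let $j'=j+\lceil4\log N\rceil$. Suppose we change the off-diagonal entries symmetrically by amounts $E_{uv}$ with
$$|E_{uv}|\le2^{-j'}N\mu_{uv},\tag{3.4}$$
and subtract $\sum_{v\neq u}s_us_vE_{uv}$ from $S_{uu}$. The quadratic form changes by $-\sum_{u<v}s_us_vE_{uv}(s_uy_u-s_vy_v)^2$. By (3.3), this has magnitude at most $N^42^{-j'}y^\top Sy\le2^{-j}y^\top Sy$. It therefore suffices to achieve (3.4).

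*Step 2: rectangles.* We partition the unordered pairs of $N(U)$ into rectangles $I\times J$, with $I\cap J=\emptyset$, on each of which $\mu_{uv}$ depends only on $u\in I$.

List $N(U)$ so that every component formed during Kruskal's algorithm is an interval. Cut the list in half, and let $z$ be the first vertex of the right half. Give $u$ the key $\mu_{uz}$, where $\mu_{zz}=\infty$. For $u,v$ in opposite halves, $\mu_{uv}$ is the smaller of their keys.

Sort the vertices by key. The pairs (earlier, later) are partitioned by the rectangles (first half) $\times$ (second half) of the dyadic intervals of the sorted list. From each of these keep the two subrectangles that join opposite halves of the original list. Then recurse within the two original halves. The resulting rectangles satisfy
$$\sum(|I|+|J|)=O(N\log^2N).\tag{3.5}$$

*Step 3: few blocks have large rank.* Fix a rectangle. For $u\in I$ let $c_u=\sum_{v\in J}c_{uv}$. Then $c_u\le N\mu_{uv}$ for all $v\in J$. Rows with $c_u=0$ vanish and can be dropped. Put $M_{uv}=-S_{uv}/c_u$. To achieve (3.4), it suffices to approximate the entries of $M$ within $2^{-j'}$.

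Consider the substochastic walk that steps from $x\in U$ to a neighbor $y$ with probability $|a_{xy}|/a_{xx}$. Let $f(x)$ be its probability of leaving $U$ at a vertex of $J$, and put $f=1$ on $J$. Discard the states of $U$ with $f=0$, and define
$$P(u,y)=\frac{|a_{uy}|f(y)}{c_u}\quad(u\in I,\ y\in U),\qquad P(x,y)=\frac{|a_{xy}|f(y)}{a_{xx}f(x)}\quad(x\in U,\ y\in U\cup J,\ y\ne x).$$
This is a chain of the kind in Section 3.1. Give each step the sign of $-a_{xy}$. The factors $f$ telescope, so by (3.2) its matrix of signed walk sums is $M$.

Let $t=\lceil Cj'\log^3r\rceil$ for a sufficiently large constant $C$. We *test* a block of $M$ by scanning its rows. A row is selected if its Euclidean distance from the span of the rows already selected exceeds $2^{-j'}$. If fewer than $t$ rows are selected, the block *passes*. Projecting all rows onto the span of the selected ones then gives the required approximation, with rank less than $t$. Otherwise the first $t$ selected rows have Gram determinant at least $2^{-2j't}$. By (3.1), these rows and the columns of the block form a $(t,j')$-bundle.

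Let $X_1,\dots,X_q$ be nonroot nodes of the connector tree, none an ancestor of another. Identify each with its set of leaves. We claim that only $O(q)$ of the blocks $M[X_a\cap I,X_b\cap J]$ fail.

Join $a\ne b$ if one of their two blocks fails. Suppose this graph has at least $c_hq$ edges. By Proposition 1.2, some $O(\log r)$ of its edges form a graph with a $K_h$ minor. For each of these edges, independently, sample the path system of a corresponding bundle and choose one of its $t$ paths uniformly. By Lemma 3.1, two given chosen paths meet in $U$ with probability $O(j'\log r/t)$. The probability that any two meet is $O(j'\log^3r/t)$, which is less than one for large $C$.

So the paths can be chosen with disjoint interiors, all in $U$. Their ends lie in the hulls, which are connected, disjoint, and outside $U$. Contracting the hulls and shortening the paths to edges produces a $K_h$ minor of $G$. This contradiction proves the claim.

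*Step 4: subdivision.* Put $N_0=|I|+|J|$. The *weight* of a tree node is its number of leaves in $I\cup J$. An *$s$-group* is a maximal nonroot node of weight between $1$ and $s$. The $s$-groups partition $I\cup J$. The parent of an $s$-group is the root or has weight above $s$, so there are at most $\Delta(1+LN_0/s)$ of them. Inside an $s$-group, the nodes of weight above $s/2$ form a chain. Hence it contains at most $\Delta L$ groups of the next scale $s/2$.

Start with the least power of two $s\ge N_0$, and test the blocks of all pairs of $s$-groups. Store each passing block in factored form. Subdivide each failing block according to the $s/2$-groups, and continue. Every block passes when $s=1$. By Step 3, we test $O(\Delta^3N_0/s)$ blocks at scale $s$.

A test takes work $O(s^\omega)$. Indeed, we form the Gram matrix and process the first half of the rows recursively. We then take the Schur complement with respect to the selected rows, and process the second half recursively. The projection and its errors $E_{uv}$ are obtained within the same bound. A stored block and its transpose can be applied in work $O(st)$.

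One rectangle thus costs $O(\Delta^3N_0^\omega)$ to construct and $O(\Delta^3N_0t\log r)$ to apply. Summing with (3.5) completes the proof. ∎

## 4. IMPROVED WORK BOUNDS FOR MINOR-FREE SYSTEMS

In this section $A$ is symmetric, nonsingular and DD, with positive diagonal and a $K_h$-minor-free sparsity graph. Fix $\delta>0$. All algorithms are deterministic, and the constants depend only on $h$, $\delta$ and $\omega$. Section 5 proves the following tradeoff.

**THEOREM 4.1.** *For every $\rho\ge1$, the matrix $A$ can be preprocessed in work $O(n\rho^{\omega-2+\delta})$. Afterwards, for any $b$ and $\epsilon$, an $\epsilon$-accurate solution of $Ax=b$ can be computed in work*
$$O\big(n\rho^\delta(1+k/\rho)\big).$$

Let $\theta=(\omega-2)/(\omega-1)$. The choice $\rho=k^{1/(\omega-1)}$ gives our main bound.

**COROLLARY 4.1.** *An $\epsilon$-accurate solution can be computed in total work $O(nk^{\theta+\delta})$.*

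This is $O(nk^{1/2+\delta})$ for $\omega=3$ and $O(nk^{0.272})$ using [7]. Using [8,9], it is $O(nk^{1/5+\delta})$. The choice $\rho=k$ suits many right-hand sides.

**COROLLARY 4.2.** *After preprocessing work $O(nk^{\omega-2+\delta})$, an $\epsilon$-accurate solution for each right-hand side takes work $O(nk^\delta)$.*

The residual criterion of [1] is met as follows.

**COROLLARY 4.3.** *Let $\pi=\log(\kappa(A)/\epsilon)$. A vector $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$ can be computed in work $O(n(1+\pi)^{\theta+\delta})$.*

**PROOF.** An $(\epsilon/\sqrt{\kappa(A)})$-accurate solution has this property. Run Corollary 4.1 with $k=2,4,8,\dots$ until the residual is small enough. The costs form a geometric series. ∎

For example, if $\kappa(A)$ and $1/\epsilon$ are polynomial in $n$, the work is $O(n\log^{\theta+\delta}n)$. For $\epsilon=n^{-\Theta(1)}$, the bound of [1] is $n^{1+o(1)}$, and that of [4] for planar Laplacians is $O(n\log n)$.

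## 5. PROOF OF THE WORK BOUNDS

We need a decomposition whose parts have small boundaries and also have connector trees. It has a constant number $L$ of levels and uses an integer parameter $D\ge64d^2$. The exponent in every factor $D^{O(1)}$ is independent of $L$.

### 5.1. Divisions in Linear Work

The first half of the next proof is the contraction and splitting procedure of [20].

**PROPOSITION 5.1.** *In a $K_h$-minor-free graph $H$ with $m$ vertices, we can find in work $mD^{O(1)}$ a set $B$ of $O(m/\sqrt D)$ vertices such that each component of $H-B$ has at most $D$ vertices and $O(\sqrt D)$ neighbors.*

**PROOF.** Put the $O(m/D)$ vertices of degree above $D$ into $B$. Maintain a partition of the rest into connected sets of size at most $D^4$, starting with singletons.

By Proposition 1.1(a), the quotient graph is a union of $d$ forests, and hence of $2d$ star forests. In one round, merge the sets along the star forest that represents the most crossing edges. The merged sets have size $D^{O(1)}$. Apply Proposition 1.1(b) with $s=D^4$ to each oversized set. Replace it by its boundary vertices, as singletons, and the components of the remainder.

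A round multiplies the number of crossing edges by at most $1-1/(2d)$ and then adds $O(D\cdot m/D^2)$. After $O(\log D)$ rounds there are $O(m/D)$ crossing edges. Put their ends into $B$. Now $|B|=O(m/D)$, and each component $K$ of $H-B$ has at most $D^4$ vertices and $D^5$ neighbors.

It remains to treat the components with $|K|>D$ or $|N(K)|>\sqrt D$. Contracting them and using Proposition 1.1(a) shows that there are $O(m/D)$ of them, and that $\sum|N(K)|=O(m/D)$ over these components. For each one, take $H[K\cup N(K)]$ and attach $\lceil\sqrt D\rceil$ new leaves to every vertex of $N(K)$. Apply Proposition 1.1(b) with $s=D$, and add the boundary vertices that lie in $K$ to $B$. This adds $O(|K|/\sqrt D+|N(K)|)$ vertices.

Each new component lies, together with its neighbors, in a single region. A neighbor that is not a boundary vertex belongs to $N(K)$ and has all its leaves in that region. There are at most $\sqrt D$ such neighbors. ∎

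### 5.2. A Hierarchy of Partitions

We construct nested partitions of $V$ at levels $0,\dots,L$, with singletons at level $0$. Their members are called *nodes*, and $n_i$ is the number of nodes at level $i$. As in [19], small clusters with equal neighborhoods are grouped together.

**LEMMA 5.1.** *In work $nD^{O(1)}$ per level we can construct these partitions, and for each node $C$ of level $i\ge1$ a set $F(C)$ of nodes of level $i-1$, with the following properties. The constant $c$ depends only on $h$.*

1. *$n_i\le c(n_{i-1}/D+1)$, and $C$ is a union of at most $2D$ nodes of level $i-1$.*
2. *$|F(C)|\le\beta:=c\sqrt D$, and every edge leaving $C$ has an end in a member of $F(C)$.*
3. *Every member of $F(C)$ is connected in $G$, and is contained in or adjacent to $C$.*

**PROOF.** Let $H_i$ be the quotient graph at level $i$. Each node is labeled *solid* or *loose*, and the singletons at level $0$ are solid. We maintain three invariants:

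- (A) $H_i$ is a minor of $G$.
- (B) A loose node has at most $2d$ neighbors, all solid.
- (C) A connected set of nodes of $H_i$ that contains a solid node has connected union in $G$.

Let $m=n_i$, and apply Proposition 5.1 to $H_i$. The initial *clusters* are the components of $H_i-B$ and the singletons of $B$. For a cluster $C$, put $F_0(C)=B\cap(C\cup N(C\setminus B))$. This set meets every edge leaving $C$, and $F_0(C\cup C')=F_0(C)\cup F_0(C')$.

Call $C$ *light* if $|C|<D$ and $|F_0(C)|<\sqrt D$, and *heavy* otherwise. Scan the edges once, merging two clusters whenever the scanned edge joins them and both are light. Afterwards no two light clusters are adjacent. Every cluster is connected in $H_i$, has fewer than $2D$ nodes, and has $|F_0|=O(\sqrt D)$.

There are $O(m/D)$ heavy clusters. To see this, note that at most $m/D$ clusters have size at least $D$. Suppose that $p$ clusters have $|F_0|\ge\sqrt D$. Count the pairs $(C,v)$ where $C$ is one of them and $v\in B\setminus C$ is adjacent to $C$. Contract each of the $p$ clusters independently with probability $1/2$. With probability at least $1/4$, the cluster $C$ is contracted and the cluster of $v$ is not. The pairs for which this happens are distinct edges of a minor with at most $p+|B|$ vertices. Hence
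$$p\sqrt D\le|B|+4d(p+|B|),$$
and $p=O(m/D)$.

The heavy clusters become solid nodes of level $i+1$. So do the light clusters adjacent to more than $2d$ clusters. By Proposition 1.1(a), these are no more numerous than the heavy ones. The other light clusters have $O(m/D+1)$ distinct neighborhoods, by Proposition 1.1(c). Sort them by neighborhood with a radix sort. Pack each class into loose nodes of size below $2D$, all but one of size at least $D$. This proves property 1.

Keeping one cluster from each loose node proves (A), and (B) is immediate. A cluster consisting of one loose node of $H_i$ is light and has at most $2d$ neighbors, so it does not become solid. Since loose nodes are not adjacent to each other, every new solid node contains an old solid node. Moreover, each cluster in a new loose node is adjacent to all the neighbors of that node. So a set as in (C) at level $i+1$ has a union that is connected in $H_i$ and contains a solid node. This proves (C).

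For a new solid node take $F=F_0$. For a new loose node take the union of $F_0$ over its neighbors. In either case, replace each loose member of $F$ by its at most $2d$ neighbors, and then discard the members that meet no edge leaving the node. Properties 2 and 3 follow from (B) and (C). ∎

### 5.3. Terminals and Connector Trees

Assume for now that $\rho\le\sqrt n$. Take $D=\max(64d^2,\lceil\rho^{2/L}\rceil)$. With constants depending on $L$,
$$D^L=\Theta(\rho^2),\qquad n_i=O(n/D^i),\qquad\beta^i=O(D^{i/2}).$$

*Mark* every node of level $L$. For $i=L,\dots,1$, mark the members of $F(Y)$ for every marked node $Y$ of level $i$. At most $n_L\beta^{L-i}$ nodes of level $i$ are marked. Marked nodes below level $L$ are connected in $G$. The marked vertices form the set $T$ of *terminals*.

Let $C$ be a marked node of level $\ell\ge1$. For $0\le i\le\ell$, let $U_i$ be $C$ with the marked nodes of levels $i,\dots,\ell-1$ removed. The set $U=U_0$ is the *core* of $C$. The cores partition $V\setminus T$, since a vertex belongs to the core of the lowest marked node containing it.

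**LEMMA 5.2.** *The core $U$ has $N(U)\subseteq T$ and $|N(U)|\le(2D+\beta)\beta^{\ell-1}$. It has a connector tree of depth at most $L$ with $O(D)$ children per node. The trees of all cores can be found in work $nD^{O(1)}$.*

**PROOF.** For $i<\ell$, let $\mathcal S_i$ be the set of nodes of level $i$ that are disjoint from $U_i$ and adjacent to it. Thus $\mathcal S_0=N(U)$. Working downward, we show that these nodes are marked, and we assign their parents.

A member of $\mathcal S_{\ell-1}$ inside $C$ is marked by definition. A member outside $C$ is joined to an unmarked node of level $\ell-1$ by an edge leaving $C$. It must therefore belong to $F(C)$, and is marked. These at most $2D+\beta$ nodes are the children of the root.

Now let $1\le i<\ell$ and $Y'\in\mathcal S_{i-1}$. There are two cases.

- *$Y'$ is disjoint from $U_i$.* The node $Y$ of level $i$ containing $Y'$ lies in $\mathcal S_i$, so it is marked. An edge from $Y'$ to $U_{i-1}$ leaves $Y$, and its other end lies in an unmarked node of level $i-1$. Hence $Y'\in F(Y)$.
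- *$Y'\subseteq U_i$.* Then $Y'$ was removed at level $i-1$, so $Y'\in F(Y)$ for some marked $Y$ of level $i$. This $Y$ is disjoint from $U_i$, and so it is adjacent to $Y'$. Hence $Y\in\mathcal S_i$.

In both cases $Y'$ is marked, and we make $Y$ its parent. Every nonroot node has at most $\beta$ children, which bounds $|N(U)|$.

Let $\mathrm{hull}(Y)$ be the union of $Y$ and its descendants. It avoids $U$. It is connected, because each node is connected and is contained in or adjacent to its parent.

Suppose that a vertex $x$ lies in two nodes of the tree, the higher of which has level $i$. Then $x\notin U_{i'}$ for all $i'\le i$. So the first case applies at every step from the lower node up to level $i$, and the lower node is a descendant of the higher one. It follows that two hulls meet only if one node is an ancestor of the other. Finally, delete the tree nodes with no descendant in $\mathcal S_0$.

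For fixed $i$, the sets $U_i$ of different cores are disjoint. All the sets $\mathcal S_i$ can thus be found with one scan of the edges per level, and the parents by scanning the lists $F(Y)$. ∎

In particular, distinct cores are not adjacent. The bound on the number of marked nodes gives
$$|T|=O(n/\rho),\qquad|U|=O(\rho^2),\qquad|N(U)|=O(D\rho),\qquad\sum_U|N(U)|=O(Dn/\rho).\tag{5.1}$$

### 5.4. Eliminating the Cores

**PROPOSITION 5.2.** *The matrices $S_U$ and $S_U^-$ of all cores can be computed in work $n\rho^{\omega-2}D^{O(1)}$. Afterwards, the matrices $A_{UU}^{-1}$ can all be applied in total work $nD^{O(1)}$.*

**PROOF.** We perform nested dissection along the hierarchy. Orient $G$ with outdegrees at most $d$. For a node $Y$, let $\partial Y$ be the set of heads of the edges that have exactly one end in $Y$. At level $0$ we have $|\partial Y|\le d+1$. Every edge leaving a higher node $Y$ leaves a member of $F(Y)$. Hence $|\partial Y|\le(d+1)\beta^i$ at level $i$.

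Let $U$ be the core of $C$. For each node $Y\subseteq C$ of level $i\ge1$ that meets $U$, put $V_Y=(U\cap Y)\setminus\partial Y$. These sets increase up the hierarchy. Those at the same level are pairwise nonadjacent, and
$$N(V_Y)\subseteq\partial Y\cup(N(U)\cap Y).$$

Eliminate the sets $V_Y$ level by level. For $i\geq2$, the vertices newly eliminated at $Y$ lie in the sets $\partial Y'$ of the at most $2D$ nodes $Y'$ composing $Y$. For $i=1$ there are at most $2D$ of them. So the step at $Y$ is a dense block elimination of order $O(D\beta^i+|N(U)\cap Y|)$. A last step, of order $O(\beta^\ell+|N(U)|)$, eliminates $U\cap\partial C$.

Each node $Y$ serves at most one core, that of the lowest marked node containing it. For $a\in\{2,\omega\}$, the sum of the $a$th powers of the orders is therefore
$$O\Big(\sum_{i=1}^Ln_i(D\beta^i)^a+L\sum_U|N(U)|^a\Big)=n\rho^{a-2}D^{O(1)}.$$
The case $a=\omega$ bounds the factorization and the case $a=2$ bounds the substitutions. The comparison matrix is treated in the same way. ∎

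### 5.5. The Solver

**PROOF OF THEOREM 4.1.** Let $\rho\le\sqrt n$, and carry out the constructions above. Then
$$S:=\mathrm{Sc}(A,T)=A_0+\sum_US_U,$$
where $A_0$ is the sum of the $O(|T|)$ terms that involve only terminals. Write $\Lambda$ for any factor of the form $D^{O(1)}\log^{O(1)}(2\rho)$.

For $j=4$, and for each $j=2^{i+1}+3\le\rho$, apply Lemma 3.2 to every core, with $r=O(D\rho^2)$. Adding the results to $A_0$ gives a $j$-bit approximation $S^{(j)}$ of $S$. By (5.1), the construction costs $n\rho^{\omega-2}\Lambda$ in total, and $S^{(j)}$ can be applied in work $(n/\rho)j\Lambda$. For larger $j$ use $S$ itself, which can be applied in work $O(|T|+\sum_U|N(U)|^2)=n\Lambda$. These are all the precisions used in Proposition 2.2.

Apply Lemma 7.2 of the Appendix with $\eta=1/L$. In work $O(n)$ it gives $Z\approx_\kappa S^{-1}$, with $\kappa=O(\rho^{1/L})=O(D)$, that can be applied in work $O(n/\rho)$. Then $Z\approx_{2\kappa}(S^{(4)})^{-1}$. Proposition 2.1 with the matrix $S^{(4)}$ gives a symmetric $Z_0$ between $\frac34S^{-1}$ and $\frac54S^{-1}$, which can be applied in work $(n/\rho)\Lambda$. By Proposition 2.2, an $\epsilon$-accurate solution for $S$ costs $(n/\rho)k\Lambda$.

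Given $b$, use (1.1) with this approximate solution in place of the exact solution for $S$. By Proposition 5.2, the remaining operations cost $n\Lambda$. Let $x=A^{-1}b$. Since $Q^\top AQ=S$,
$$\|\tilde x-x\|_A=\|\tilde x_T-x_T\|_S\le\epsilon\|x_T\|_S\le\epsilon\|x\|_A .$$
Finally, $\Lambda=O(\rho^{O(1/L)})$, so a sufficiently large constant $L$ gives $\Lambda=O(\rho^\delta)$.

If $\rho>\sqrt n$, carry out the elimination with $\sqrt n$ in place of $\rho$. Then $|T|=O(\sqrt n)$, and we invert $S$ exactly. Preprocessing costs $O(n^{(\omega+\delta)/2})$ and each solution costs $O(n^{1+\delta/2})$. Both are within the stated bounds. ∎

## 6. CONCLUSION

For symmetric DD systems with positive diagonal and a fixed excluded minor, the arithmetic work per unknown and per digit tends to zero as the number of digits grows. The bounds concern exact arithmetic. We make no claim about bit complexity or numerical stability, and the constants are large.

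Step 3 of Lemma 3.2 uses the excluded minor itself, and not merely small separators. Our results therefore do not cover three-dimensional grids or general sparse graphs. We leave open whether work $o(nk)$ is possible in those cases, and whether the exponent $(\omega-2)/(\omega-1)$ can be lowered.

## 7. APPENDIX: RECURSIVE PRECONDITIONERS FROM MINORS

We first shrink a set $U$ while roughly preserving $S_U$. The allowed operations are to reweight a term, to delete it, or to *contract* it. Contracting a term means setting it equal to zero and solving for one of its variables in $U$. This substitutes $x_u=\pm x_v$ or $x_u=0$. The result is again a sum of terms, and its graph is a minor of the original graph.

The following lemma is a weak form, for signed terms, of a theorem of Li and Schild [21]. The proof adapts theirs.

**LEMMA 7.1.** *Suppose that $m$ terms involve $U$, and that $N=|N(U)|\ge1$. The allowed operations can reduce them to $O(\sqrt{Nm\log(2N)})$ terms, so that the block on the remaining variables of $U$ is SPD and the new Schur complement satisfies $S'\approx_2S_U$. The work is bounded by a function of $m$.*

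**PROOF.** Write the current terms as $(b_e^\top x)^2$, and let $S$ be the current Schur complement. Let $g_e^\top y$ be the value of $b_e^\top x$ at the minimizing extension $x$ of boundary values $y$. Then $S=\sum_eg_eg_e^\top$. Let $K$ be the current block on $U$, and put $\tau_e=(b_e)_U^\top K^{-1}(b_e)_U\in[0,1]$.

Multiplying term $e$ by $1+s$ changes $S$ by $\xi g_eg_e^\top$, where $\xi=s/(1+s\tau_e)$. Both values
$$\xi=\pm1/\max(\tau_e,1-\tau_e)$$
are attained with $s\in[-1,\infty]$ and $1+s\tau_e>0$, so the block on $U$ stays SPD. At least one of them is a deletion ($s=-1$) or a contraction ($s=\infty$). All changes have range inside the range of $S_U$. For the analysis, normalize $S_U$ to be the identity on that space.

Let $m_0=C\sqrt{Nm\log(2N)}$, and assume $m>m_0$. Consider a random process that runs for at most $8m$ steps, and only while more than $m_0$ terms remain and $\|S-\mathrm{Id}\|<1/2$. At least half of the current terms have $\|g_e\|^2\le3N/m_0$. Choose one of these uniformly, and choose the sign of $\xi$ by a fair coin.

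The matrices $S$ form a martingale. Its increments have norm at most $R=6N/m_0$, and conditional second moments at most $(36N/m_0^2)\,\mathrm{Id}$. Put $\sigma^2=288Nm/m_0^2$, so that $R\le\sigma^2$. The matrix Freedman inequality [22] bounds the probability of ever reaching $\|S-\mathrm{Id}\|\ge1/2$ by
$$2N\exp\Big(-\frac1{8\sigma^2+4R/3}\Big).$$
This is below $1/2$ for large $C$. Each step removes a term with probability at least $1/2$. By Chebyshev's inequality, the probability of $8m$ steps with fewer than $m$ removals is also below $1/2$.

Some sequence of at most $8m$ choices of a term and a sign therefore succeeds. We find it by exhaustive search. All new weights are rational functions of the old ones, and semidefinite inequalities can be checked by Gaussian elimination. ∎

**PROPOSITION 7.1.** *For every constant $\lambda>1$ there is a constant $D_\lambda$ with the following property. Given $T\subseteq V$ with $n\ge D_\lambda(|T|+1)$, in work $O(n)$ we can find $B\supseteq T$ and an SPD DD matrix $A'$ such that:*

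1. *$A'$ has order at most $n/\lambda$, its indices include $B$, and its sparsity graph is a minor of $G$;*
2. *$\mathrm{Sc}(A',B)\approx_2\mathrm{Sc}(A,B)$;*
3. *the components of $G-B$ have constant size.*

**PROOF.** Construct level $1$ of Lemma 5.1 with the constant $D=D_\lambda$, and put $B=T\cup\bigcup_CF(C)$. The sets $U=C\setminus B$ are pairwise nonadjacent, and $N(U)\subseteq(C\cap B)\cup F(C)$. So each is involved in a bounded number $m_U$ of terms. With constants independent of $D$,
$$|B|=O(n/\sqrt D),\qquad\sum_U|N(U)|=O(n/\sqrt D),\qquad\sum_Um_U=O(n).$$

Delete the sets $U$ with no neighbors, and apply Lemma 7.1 to the others. The number of surviving variables in $U$ is at most the number of surviving terms, since their block is nonsingular. By the Cauchy–Schwarz inequality, the resulting matrix $A'$ has order $O(nD^{-1/4}\sqrt{\log D})$. This is at most $n/\lambda$ for large $D$. Summing over $U$ gives property 2. The block of $A'$ outside $B$ and its Schur complement are SPD, so $A'$ is SPD. ∎

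**PROPOSITION 7.2.** *In work $O(n)$ we can construct a symmetric $Z\approx_2A^{-1}$ that can be applied in work $O(n)$.*

**PROOF.** If $n<D_{96}$, invert $A$. Otherwise apply Proposition 7.1 with $T=\emptyset$ and $\lambda=96$, and recursively construct $Z'\approx_2(A')^{-1}$. Then $Z'_{BB}\approx_4\mathrm{Sc}(A,B)^{-1}$. Substituting this into (1.1) approximates $A^{-1}$ within a factor $4$, at the cost of $O(n)$ work and one application of $Z'$. Proposition 2.1 improves the factor to $2$ with $48$ applications.

The work of applying $Z$ satisfies $W(n)\le48W(n/96)+O(n)$, so it is $O(n)$. The construction makes only one recursive call. ∎

**LEMMA 7.2.** *Fix $\eta>0$. Let $1\le\rho\le\sqrt n$ and $|T|=O(n/\rho)$. In work $O(n)$ we can construct a symmetric $Z\approx_\kappa\mathrm{Sc}(A,T)^{-1}$, with $\kappa=O(\rho^\eta)$, that can be applied in work $O(n/\rho)$.*

**PROOF.** Take $\lambda=2^{1/\eta}$. Apply Proposition 7.1 repeatedly, retaining $T$, as long as the order exceeds both $n/\rho$ and $D_\lambda(|T|+1)$. There are at most $\eta\log\rho+1$ rounds, with total work $O(n)$. Each round changes the Schur complement onto $T$ by a factor of at most $2$. The last matrix has order $O(n/\rho)$. Apply Proposition 7.2 to it, and take the $T\times T$ block of the result. ∎
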